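\documentclass[11pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Route}{\mathrm{Route}}
\newcommand{\id}{\mathrm{id}}

\title{ShelfSort: the leading constant of randomized cache-oblivious sorting
of indivisible items when $M\ge B^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best leading constant in the expected IO complexity of randomized cache-oblivious sorting of $n$ indivisible items under the tall cache assumption $M\ge B^2$.
Over cache sizes between a large power of $\log n$ and a small power of $n$, the worst-case ratio to the cost $\frac{2n}{B}\log_{M/B}n$ of multiway MergeSort can be brought arbitrarily close to $1/\ln(3/2)\approx 2.466$, and no lower.
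If the assumption is $B\le M^{1-\theta}$, for a fixed $0<\theta<1$, then the ratio is at least $1/\ln(1+\theta)$.
This bound is tight if and only if $1/\theta$ is an integer.
\end{abstract}

\section{Introduction}

This paper studies how efficient cache-oblivious sorting can be.
Our starting point is SquareSort of Kouck\'y and Mat\v{e}jka~\cite{KM}, a randomized algorithm that alternates recursive sorting of about $\sqrt n$ items with transpositions.
Like FunnelSort~\cite{FLPR}, it uses $O(\frac nB\log_{M/B}n)$ IO's (in expectation) whenever the cache size $M$ and the block size $B$ satisfy $M\ge B^2$.
The order of this bound is optimal~\cite{AV}, which leaves two things to improve: the constant factor and the assumption on the cache.
The measurements in~\cite{KM} show that the time per item jumps whenever a level of recursion is added, and that tuning the base case mainly moves the jumps.
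One may ask how much a different recursion, or an entirely different algorithm, could gain.

Fix $0<\theta<1$ and call a cache {\em $\theta$-tall} if $B\le M^{1-\theta}$.
The usual assumption $M\ge B^2$ is the case $\theta=1/2$.
Our benchmark is multiway MergeSort, which knows $M$ and $B$, and reads and writes each block about $\log_{M/B}n$ times.
We say that $c$ is {\em attainable} if, for some constant $K$ and all large $n$, some randomized cache-oblivious algorithm sorts any $n$ indivisible items using at most
\[
c\cdot\frac{2n}{B}\log_{M/B}n
\]
expected IO's on every $\theta$-tall cache with $\log^K n\le M\le n^{1/K}$.
Let $c(\theta)$ be the infimum of the attainable constants.

\begin{theorem}\label{t-main}
Let $0<\theta<1$ and $r=\lfloor 1/\theta\rfloor$. Then
\[
\frac1{\ln(1+\theta)}\;\le\;c(\theta)\;\le\;\frac1{r\theta\ln(1+1/r)}.
\]
The first inequality is an equality if and only if $1/\theta$ is an integer.
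In particular, for $M\ge B^2$ the constant is $c(1/2)=1/\ln(3/2)=2.466\ldots$
\end{theorem}

Thus the assumptions $M\ge B^{3/2}$, $M\ge B^{4/3},\dots$ give exactly $1/\ln\frac43$, $1/\ln\frac54,\dots$
For all other $\theta$ the two bounds differ by a factor below $1.17$.
The lower bound applies to SquareSort and FunnelSort however they are tuned, and it is not limited to comparison-based algorithms.
The upper bound comes from a new comparison-based algorithm, ShelfSort.
It also alternates sorting with transpositions, but for $\theta=1/2$ it divides a task of size $N$ into tasks of size about $N^{2/3}$, and it makes alternately two rounds and one round of recursive calls.

The closest earlier result is due to Brodal and Fagerberg~\cite{BF03}.
By comparing one execution on two caches with different block sizes, they showed that weakening the tall cache assumption forces an overhead, of order $1/\theta$ in our notation.
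Their trade-off is tight up to a constant factor.
We borrow the idea of watching one execution on several caches, but we need a whole range of cache sizes.
Our encoding argument refines the counting of permutations by Aggarwal and Vitter~\cite{AV}; Arge and Thorup~\cite{AT} gave a related refinement for partly used blocks.
For cache-oblivious {\em searching}, Bender et al.~\cite{Bender} found the exact constant $1/\ln2$.
This is the limit of both our bounds as $\theta\to1$, and $c(\theta)$ is larger for every $\theta<1$.
The numbers $1/\ln(1+1/r)$ also occur in the lower bounds of de Bruijn and Erd\H{o}s~\cite{dBE} on $r$ consecutive gaps of a sequence on a circle.

ShelfSort uses several known ideas.
Routing buckets of bounded capacity through a butterfly network appears in~\cite{Asharov,RS}.
Permutations defined on address bits were studied in~\cite{CSW,Silvestri}, and a randomly shifted geometric sequence of scales is a standard device in online algorithms~\cite{KRT}.
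The new part is the schedule of the butterfly, which resembles counting in a rational base~\cite{AFS}.

Our results are asymptotic, and we do not propose ShelfSort for practical use.
We do not know whether a deterministic algorithm can match it, nor the exact value of $c(\theta)$ when $1/\theta$ is not an integer.

\subsection{The cache-oblivious model}

We use the model of~\cite{FLPR} and count IO's as in~\cite{KM}.
The memory is divided into blocks of $B$ cells, and the cache, initially empty, holds $\lfloor M/B\rfloor$ blocks.
An instruction can read or write a cell only when its block is in the cache.
Loading a block costs one IO, and so does evicting a modified block.
The instructions executed by a cache-oblivious algorithm do not depend on $M$ or $B$.
For a given execution, $Q(M,B)$ denotes the number of IO's under optimal paging.

Randomized algorithms must always produce the correct output.
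We write $\log$ for the binary logarithm and $x^+=\max(x,0)$.
Constants in $O(\cdot)$ may depend on $\theta$, but not on the accuracy parameter $\varepsilon$ used below.
Terms $o(1)$ refer to $n\to\infty$.

\subsection{Items and working memory}

The input is an array of $n$ distinct items, and the output goes to a separate array.
A cell holds one item or auxiliary data, and registers count as cells.
Items are {\em indivisible}: an item gets into a cell only by being copied from another cell.
Our lower bound places no other restriction on the computation.
It does not cover algorithms that mix the bits of different items, such as that of Li, Li and Liu~\cite{LLL}, which beats the classical sorting bound on caches with few blocks.

As a subroutine we use Lazy FunnelSort~\cite{BF02}.
For each fixed $\theta$, it sorts $N$ items by comparisons in time $O(N\log N)$, using $O(N)$ consecutive working cells and $O(1+\frac NB(1+\log_MN))$ IO's on all sufficiently large $\theta$-tall caches.
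Every sort inside ShelfSort is a call to this algorithm.
In Sections~\ref{s-alg} and~\ref{s-analysis}, $n$ is large and the cache is $\theta$-tall with $M_0\le M\le n$, where $M_0$ is a large constant.

\section{Our algorithm}\label{s-alg}

We first give the idea for $\theta=1/2$.
The items are spread at random over an array of buckets.
We then replace the random bits of their addresses, a few at a time, by the leading bits of their approximate ranks.
A task works on buckets whose addresses differ only in some set of bit positions.

Consider a task with $2k$ such positions.
To use blocks of size $2^k$ well, it includes the $k$ lowest positions, so it brings in only $k$ new ones.
Likewise, a task with $3k$ positions brings in $3k/2$ new ones.
It hands $k$ of them to a round of the smaller tasks.
The other $k/2$ would not fill a second round, so a transposition puts them aside in $k/2$ of the low positions, which we call a {\em shelf}.
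The next large task finds them there and has enough for two full rounds.

In this way all rounds are full, although consecutive scales differ only by a factor $3/2$ in the exponent.
A cache whose size matches a scale makes $2\log_Mn$ passes over the data.
Rounding $\log M$ down to a scale loses the factor $\frac{1/2}{\ln(3/2)}$ on average, which gives $\log_Mn/\ln(3/2)$ passes.
We must also make sure that the transpositions cost no extra pass.

\subsection{Detailed description of ShelfSort}

Fix $0<\varepsilon<1/2$ and a large absolute constant $b$. Put
\[
L=\log n,\quad m=\lceil b\log L\rceil,\quad D=\lfloor L-3m/\theta\rfloor,\quad Z=n/2^D,\quad W=\lceil(1+3/L)Z\rceil .
\]
The main array consists of $2^D$ {\em buckets} of $W$ cells, so its length is $(1+o(1))n$.
Unused cells are blank.
Note that $W\ge Z\ge L^b$, $W^\theta\ge8^m$ and $\log W=O(m)$.
The $D$ bit {\em positions} of a bucket address are numbered from $1$, starting with the least significant.
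An item that does not fit in its bucket is appended to an {\em overflow list}.
The algorithm has five steps.

\begin{enumerate}
\item {\em Select pivots.}
Let $g=\lceil L^4\rceil$.
Sample each item independently with probability $p=g/((1+1/L)Z)$ and sort the sample.
The pivots are the sampled items of ranks $g,2g,\dots,(2^D-1)g$; missing pivots are $\infty$.
They cut the items into $2^D$ {\em classes}, numbered in increasing order by $D$-bit integers, each pivot starting a new class.
We do not compute the classes of the items.

\item {\em Shuffle.}
Take the least $d$ with $4^d\ge n$, and let $\F$ be the field with $2^d$ elements.
Put the items in an array indexed by $\F^2$, and permute it by a uniformly random affine map of determinant $1$.
The {\em hash} of an item consists of the $D$ leading bits of its new index.
In one scan, move each item to the bucket addressed by its hash.

\item {\em Route.}
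Run the procedure of Section~\ref{s-route}.
Afterwards, for some $t\ge(1-\varepsilon)D$, there are $t$ known positions in which the address of each item in the array holds the $t$ leading bits of its class.

\item {\em Sort locally.}
Permute the address bits so that these $t$ bits come first, in their proper order.
Sort each aligned group of $2^{\lfloor\varepsilon D\rfloor}$ buckets and drop the blanks.

\item {\em Merge.}
Sort the overflow list and merge it with the result of Step 4.
\end{enumerate}

Since $D-t\le\lfloor\varepsilon D\rfloor$, the groups in Step 4 hold increasing ranges of classes.
Hence the output is sorted for every outcome of the random choices.

\subsection{Routing}\label{s-route}

\paragraph{Scales and shelves.}
Let $r=\lfloor1/\theta\rfloor$, $\rho=1+1/r$ and $\kappa=1/\theta-1$.
Choose $U\in[0,1)$ uniformly at random and define
\[
x_j=m\rho^{j+U},\qquad m_0=\lfloor x_0\rfloor,\qquad d_j=\lfloor m_j/r\rfloor,\qquad m_{j+1}=m_j+d_j .
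\]
We have $m_{j+1}\le\rho m_j$ and $m_{j+1}-r\ge\rho(m_j-r)$. Thus, uniformly in $j\ge0$,
\begin{equation}\label{e-scale}
(1-o(1))x_j\le m_j\le x_j .
\end{equation}
Let $J$ be the largest index with $x_J\le\varepsilon\theta D$.
Put $s_j=m_j-m_0$ for $0\le j\le J$, and $s_{J+1}=\lfloor\theta D\rfloor$.

For integers $0\le s\le\theta D$ let $Y(s)=\{1,\dots,\lfloor\kappa s\rfloor\}$, and write $Y_j=Y(s_j)$.
The $s$-th {\em slot} is $Y(s)\setminus Y(s-1)$.
It has at least $\lfloor\kappa\rfloor=r-1$ positions.
For $j<J$ and $1\le i<r$, the {\em shelf} $S_{j,i}$ consists of the $i$-th position of each of the slots $s_j+1,\dots,s_{j+1}$.
These shelves are disjoint subsets of $Y_{j+1}\setminus Y_j$, each of size $d_j$.
(For $\theta=1/2$ the only shelf is $Y_{j+1}\setminus Y_j$ itself.)

\paragraph{Stages.}
A {\em stage of level $j$} is a pair $(H,\sigma)$.
Here $H$ is a set of positions disjoint from $Y_j$ with $m_j-r<|H|\le m_j$, and $\sigma$ is an involution of the positions that fixes every element of $H\cup Y_j$.
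The involution acts on addresses by exchanging their bits.

We define a sequence of stages for each level.
For level $J$, take as many disjoint sets $H$ of size $m_J$ outside $Y_J$ as possible, each with $\sigma=\id$.
For $j<J$, the sequence of level $j$ arises by replacing each stage of level $j+1$ by its {\em children}.
Number the stages of level $j+1$ from $0$, and let $(H,\sigma)$ be one whose number is $i$ modulo $r$, where $0\le i<r$.
Split $H$ into $H'$ and $H''$ with $|H''|=d_j$.
\begin{itemize}
\item If $i=0$, there are two children: $(H',\id)$ followed by $(H''\cup S_{j,1}\cup\dots\cup S_{j,r-1},\,\sigma)$.
\item If $i>0$, the only child is $(H',\sigma\tau)$, where $\tau$ exchanges $H''$ with $S_{j,i}$ position by position.
\end{itemize}
The children are indeed stages of level $j$: both $|H'|$ and $rd_j$ lie in $(m_j-r,m_j]$, and $\sigma$ and $\tau$ move disjoint sets of positions.

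Only stages of level $0$ move items.
Each position has a label, which names either a bit of the hash (the position is {\em raw}) or a bit of the class (the position is {\em done}).
Initially all positions are raw.
The labels determine an address for each item, its {\em home}.
A stage $(H,\sigma)$ of level $0$ labels $H$ by the next $|H|$ most significant class bits, permutes the labels by $\sigma$, and moves the items in the array to their new homes.
Lemma~\ref{l-legal} shows that $H$ is always raw when this happens.

\paragraph{Tiles.}
A {\em subcube with free set $F$} is a set of addresses obtained by fixing all bits outside $F$.
For a stage $(H,\sigma)$ of level $j$ and an integer $s\in[s_j,s_{j+1}]$, let
\[
F(s)=H\cup Y(s)\cup\sigma(Y(s)).
\]
An {\em $s$-tile} of the stage is a set $X\cup\sigma X$, where $X$ is a subcube with free set $F(s)$.
As $F(s)$ is invariant under $\sigma$, the $s$-tiles partition the addresses, and the partition gets coarser as $s$ grows.
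We call the $s_j$-tiles simply {\em tiles}; their free set is $H\cup Y_j$.
A {\em nested order} lists the tiles so that, for every $s$, those in the same $s$-tile are consecutive.

We will see that a tile of a stage is a union of $s$-tiles of each of its children.
Step 3 takes the stages of level $J$ one by one and calls the following procedure on their tiles, in nested order.

\medskip
\noindent\fbox{\parbox{0.96\textwidth}{
$\Route((H,\sigma),P)$, where $P=X\cup\sigma X$ is a tile of the stage $(H,\sigma)$:

\smallskip
{\bf If the level is positive:} for each child in turn, call $\Route$ on all tiles of that child inside $P$, in nested order.

\smallskip
{\bf If the level is $0$:} copy the items of $P$ to a scratch area.
Sort the items from $X$, cut them by pivots into $2^{|H|}$ parts according to their next $|H|$ class bits, and write the parts to the buckets of $\sigma X$.
If $\sigma X\ne X$, treat the items from $\sigma X$ likewise, writing them to $X$.}}
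\medskip

Treating $X$ together with $\sigma X$ lets us transpose in place, during a visit that we make anyway.
All calls share one scratch area of $O(4^mW)$ cells, which suffices since $m_0\le2m$.
Different tiles of a stage do not interact, so the result is the same as if the stages of level $0$ were performed one after another.

The addresses and the indices of the pivots used at level $0$ do not depend on the input.
We therefore run the recursion first without any items, and record them in order of use in a {\em script}.
We attach the actual pivots by sorting the entries by pivot index, scanning, and sorting them back.
The real execution then reads the script from left to right.

\subsubsection{Analysis of the routing}

Call a sequence of stages {\em legal} if the following process always finds $H$ entirely raw: start with all positions raw, and for each $(H,\sigma)$ in turn mark $H$ as done and permute the marks by $\sigma$.

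\begin{lemma}\label{l-legal}
The sequence of every level is legal, and it leaves at most $\varepsilon D$ positions raw.
\end{lemma}

\begin{proof}
Level $J$ is legal because its sets are disjoint.
Suppose that level $j+1$ is legal, and run the processes for levels $j+1$ and $j$ side by side.
We maintain the following before each stage of level $j+1$, whose number is $i$ modulo $r$.
The two processes agree outside $Y_{j+1}$.
In the process of level $j$, all shelves $S_{j,1},\dots,S_{j,r-1}$ are raw if $i=0$; otherwise the first $i-1$ are raw and the rest are done.

This holds at the start.
Let $(H,\sigma)$ be the next stage, so $H$ is raw in both processes.
If $i=0$, both children find their sets raw.
Together they mark $H$ and all the shelves as done and apply $\sigma$.
If $i>0$, the child marks $H'$ as done, exchanges the raw set $H''$ with the done shelf $S_{j,i}$, and applies $\sigma$.
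In both cases the effect outside $Y_{j+1}$ is to mark $H$ and apply $\sigma$.
Since $\sigma$ fixes $Y_{j+1}$, the shelves are left as required.

Consequently all the processes end with the same marks outside $Y_J$, and fewer than $m_J$ of those positions are raw.
The number of raw positions is thus at most $|Y_J|+m_J\le(\kappa+1)x_J\le\varepsilon D$.
\end{proof}

This proves the guarantee of Step 3.
It also shows that there are at most $D/(m_0-r)=O(L/m)$ stages of level $0$.
Next we describe the shape of the tiles.

\begin{lemma}\label{l-tile}
Every $s$-tile of a child lies inside a tile of its parent.
Every $s$-tile has at most $2^{m_0+s/\theta+1}$ buckets, and it is a disjoint union of runs of $2^{\lfloor\kappa s\rfloor}$ consecutive buckets.
\end{lemma}

\begin{proof}
Let the parent be $(H,\sigma)$, of level $j+1$.
Its tiles are closed under $\sigma$ and under any change of the bits in $H\cup Y_{j+1}$.
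So they are closed under the involution of the child, which is $\id$, $\sigma$ or $\sigma\tau$.
The set $F(s)$ of the child is contained in $H\cup Y_{j+1}$, and the first claim follows.

The involution of a stage of level $j$ fixes $Y_j$ and moves at most one position in each of the slots $s_j+1,\dots,s_{j+1}$.
Therefore $|F(s)|\le m_j+\kappa s+(s-s_j)=m_0+s/\theta$.
The last claim holds because $F(s)$ contains the $\lfloor\kappa s\rfloor$ lowest positions.
\end{proof}

\section{Analysis of ShelfSort}\label{s-analysis}

The goal of this section is the following bound.
Note that it has $\log_Mn$ in place of the larger $\log_{M/B}n$.

\begin{theorem}\label{t-upper}
Fix $0<\theta<1$ and $0<\varepsilon<1/2$, and let $r=\lfloor1/\theta\rfloor$.
There are constants $M_0$ and $K$ such that for all large $n$, every input and every $\theta$-tall cache with $M_0\le M\le n$, ShelfSort satisfies $\E\,Q(M,B)=O(\frac n{\varepsilon B}\log_Mn)$.
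If moreover $M\ge\log^Kn$, then
\[
\E\,Q(M,B)\le\frac{1+O(\varepsilon)}{r\theta\ln(1+1/r)}\cdot\frac{2n}B\log_Mn+O\Bigl(\frac n{\varepsilon B}\Bigr).
\]
\end{theorem}

We first show that few items overflow and that everything except the routing is cheap.
Then we show that the routing makes one pass over the array for each stage of a suitable level.

\subsection{Analysis of the overflow}

\begin{proposition}\label{p-overflow}
The expected length of the overflow list is $O(nL/\sqrt Z)$.
\end{proposition}

\begin{proof}
The sample has expected size $g2^D/(1+1/L)$.
Any $W$ items of consecutive ranks contain $pW\ge(1+1/L)g$ sampled items in expectation.
By the Chernoff bound and a union bound, with probability $1-ne^{-\Omega(L^2)}\ge1-1/n$ the sample has fewer than $g2^D$ items and every such set contains more than $g$ of them.
Then each class contains at most $g$ sampled items, and so fewer than $W$ items in all.
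The opposite event adds at most $1$ to the expectation.

Fix such pivots and fix $U$.
Consider a bucket after Step 2 or after a stage of level $0$, when $t$ positions are done.
Let $\xi$ be the number of input items that have their home in it.
These are the items of $2^{D-t}$ given classes whose hash has $D-t$ given bits, so $\E\,\xi\le W$.
The affine maps of determinant $1$ act transitively on ordered pairs of distinct points of $\F^2$.
Hence any two items land on a uniformly random pair of distinct cells, and their indicators have non-positive covariance.
It follows that $\mathrm{Var}\,\xi\le W$ and
\[
\E(\xi-W)^+\le\E|\xi-\E\,\xi|\le\sqrt W .
\]
At most $(\xi-W)^+$ items overflow from this bucket at this point.
Summing over $2^D$ buckets and at most $D+1$ points gives the claim.
\end{proof}

\subsection{The cost of the auxiliary steps}

For $M\ge B^2$ the next fact is essentially due to Silvestri~\cite{Silvestri}.

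\begin{proposition}\label{p-bits}
Consider an array of $2^k$ records of $w$ cells each, where $n\le2^kw=O(n)$.
Any permutation of the $k$ address bits can be applied to it cache-obliviously with $O(n/B)$ IO's.
\end{proposition}

\begin{proof}
Every permutation is a product of two involutions.
List the transpositions of an involution by their smaller position, and deal them cyclically among $\lceil2/\theta\rceil$ new involutions.
It suffices to apply one of these, $\sigma$.
For every $y$, the set $E_y=\{1,\dots,y\}\cup\sigma(\{1,\dots,y\})$ is invariant under $\sigma$ and has at most $y+\lceil\theta y/2\rceil$ elements.

Copy the records to a second array by a recursion on the address bits, which finishes each subcube with free set $E_y$ before starting another one, for all $y$.
Take the least $y$ with $2^yw\ge B$.
If $y=0$, each record costs $O(w/B)$ IO's.
Otherwise such a subcube and its image consist of $O(B^{\theta/2})$ runs whose lengths lie between $B$ and $2B$.
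They fit in the cache together because $M/B\ge M^\theta$.
So each of the $O(n/B)$ runs costs $O(1)$ IO's.
\end{proof}

\begin{lemma}\label{l-aux}
Steps 1, 2, 4 and 5 and the preparation of the script use $O(\frac nB(1+\varepsilon\log_Mn))$ IO's in expectation.
\end{lemma}

\begin{proof}
The sample, the script and the overflow list have expected lengths $O(nL^4/Z)$, $O(nL/Z)$ and $O(nL/\sqrt Z)$.
For large $b$ these are all $O(n/L)$, so sorting them costs $O(n/B)$.

For some absolute constant $a$, the script can be generated in working space $L^a$ with $L^a$ steps per entry.
If $M\ge4L^a$, the working space stays in the cache.
Otherwise $B<4L^a$, and for large $b$ even the number of steps is $O(n/B)$.

A $2\times2$ matrix of determinant $1$ is a product of at most four shears.
So the map of Step 2 is a product of $O(1)$ maps of the forms $(u,v)\mapsto(v,u)$ and $(u,v)\mapsto(u,v+\alpha u+\beta)$.
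The first form is covered by Proposition~\ref{p-bits}.
The second XORs the indices in each row with a constant.
It sends every aligned interval of length $2^{\lceil\log B\rceil}$ to such an interval, so it costs $O(n/B)$ as well.

In Step 4 we use Proposition~\ref{p-bits} again and then sort groups of at most $n^{2\varepsilon}$ cells.
If a group has at least $B$ cells, the bound for Lazy FunnelSort gives $O(\frac nB(1+\varepsilon\log_Mn))$ in total.
If not, the working cells stay in the cache and sorting the groups amounts to a scan.
The rest of the work consists of scans.
\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem~\ref{t-upper}]
By Lemma~\ref{l-aux} it remains to bound the execution of the script.
Let $N_j$ be the number of stages of level $j$.
Then $N_J\le D/m_J$ and
\[
N_j=N_{j+1}+\lceil N_{j+1}/r\rceil ,
\]
so $N_j+r\le\rho(N_{j+1}+r)$.
Using $rm_J\le\varepsilon D$ and~(\ref{e-scale}), we obtain
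\begin{equation}\label{e-count}
N_j\le\rho^{J-j}\,\frac{D+rm_J}{m_J}\le(1+\varepsilon+o(1))\frac L{x_j}.
\end{equation}

Let $C$ be a large constant and set
\[
s=\Bigl\lfloor\theta\log\frac M{C4^mW}\Bigr\rfloor .
\]
Since $M\le n$, we have $s\le\theta D$.
Also $M<C4^mW2^{(s+1)/\theta}$ and $W^\theta\ge8^m$, so
\begin{equation}\label{e-block}
B\le M^{1-\theta}=O(4^mW^{1-\theta}2^{\kappa s})=O(2^{-m}\cdot2^{\kappa s}W).
\end{equation}

If $s<0$, then $B=O(W)$ and $\log M=O(m)$.
Each of the $O(L/m)$ stages of level $0$ copies whole buckets and sorts sets of at most $4^mW$ items, at a cost of $O(\frac nB\cdot\frac m{\log M})$.
The total is $O(\frac nB\log_Mn)$.

Now let $s\ge0$, and let $j\le J$ be the largest level with $s_j\le s$.
Thanks to the nested order, the execution splits into intervals, one for each $s$-tile of each stage of level $j$.
In such an interval we access only that $s$-tile, the scratch area, the script and the overflow list.
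By Lemma~\ref{l-tile} the $s$-tile has at most $2M/C$ cells, and by~(\ref{e-block}) they form runs of length $\Omega(2^mB)$.
So the blocks meeting the $s$-tile have total size $1+o(1)$ times its own.
They fit in the cache along with the scratch area, which has $O(M/C)$ cells, and one block of each of the two lists.
We load them once and write them back once.
The scratch area and the lists cost $O(n/B)$ over the whole execution, so the number of IO's is at most
\begin{equation}\label{e-cost}
(1+o(1))\,N_j\cdot\frac{2n}B+O\Bigl(\frac nB\Bigr).
\end{equation}

If $j=J$, then $N_j=O(1/\varepsilon)$, because $x_J>\varepsilon\theta D/2$.
If $j<J$, then $s<s_{j+1}\le2x_j$ and $m\le x_j$.
Hence $\log M=O(s+m)=O(x_j)$, and $N_j=O(\log_Mn)$ by~(\ref{e-count}).
This proves the first bound of the theorem.

For the second, choose $K$ so that $M\ge L^K$ implies $s\ge(1-\varepsilon)\theta\log M$.
Let $x^*$ be the largest number of the form $m\rho^{i+U}$, $i\in\mathbb Z$, that does not exceed $s$.
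Since $s_i\le x_i$ for all $0\le i\le J$, we have $x_j\ge\min(x^*,x_J)$.
The number $s$ does not depend on $U$, so $\log_\rho(s/x^*)$ is uniform in $[0,1)$.
Therefore
\[
\E\,\frac L{x_j}\le\frac Ls\int_0^1\rho^z\,dz+O(1/\varepsilon)
=\frac L{sr\ln\rho}+O(1/\varepsilon)
\le\frac{\log_Mn}{(1-\varepsilon)r\theta\ln\rho}+O(1/\varepsilon).
\]
Together with~(\ref{e-count}) and~(\ref{e-cost}), this completes the proof.
\end{proof}

\section{The lower bound}

We now show that being efficient on large blocks, with any constant whatsoever, forces a large constant on small blocks.

\begin{theorem}\label{t-lower}
For each $0<\theta<1$ there is a number $0<\gamma\le\ln(1+\theta)$, with $\gamma<\ln(1+\theta)$ unless $1/\theta$ is an integer, such that the following holds.
Let $\mu=\mu(n)$ be an integer with $\log\log n=o(\mu)$ and $\mu=o(\log n)$.
Consider a randomized cache-oblivious algorithm that sorts indivisible items given in uniformly random order.
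Suppose that for all large $n$, and uniformly over $2^{\mu/2}\le M\le2^{2\mu}$:
\begin{enumerate}
\item[(a)] $\E\,Q(M,B)=O(\frac nB\log_Mn)$ for every $B\le M^{1-\theta}$;
\item[(b)] $\E\,Q(M,B)\le c\cdot\frac{2n}B\log_Mn$ for at least one block size $B$, which may depend on $M$.
\end{enumerate}
Then $c\ge1/\gamma$.
\end{theorem}

The idea is to describe the path of each item as seen from a cache of size $2^\mu$.
Suppose that an item rests in a cell while about $2^a$ cells are transferred.
We can say {\em when} it moves next with about $a-\mu$ bits, or {\em in which block} it rests with about $\theta\mu$ bits.
These descriptions determine the input order, so they need about $n\log n$ bits in total.
On the other hand, such a rest typically requires a write-back and a load in every cache much smaller than $2^a$.
Comparing the two counts gives $c\ln(1+\theta)\ge1$.
For the strict inequality, we let the description switch between two nearby cache sizes.

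Let $r=\lfloor1/\theta\rfloor$.
Since $(r+1)\theta>1$, the number $\lambda=(1+\theta)\frac{r+1}{r+2}$ exceeds $1$.
Fix $\delta>0$ so small that $u=(r+1)(1-r\theta)\delta$ satisfies $1+\delta+u<\lambda$.
We prove the theorem with
\begin{equation}\label{e-gamma}
\gamma=\ln(1+\theta)-\frac u{1+\delta+u}+\frac u\lambda .
\end{equation}
It is positive because $\frac u{1+\delta+u}\le\ln\frac{1+\delta+u}{1+\delta}<\ln(1+\theta)$.
If $1/\theta$ is an integer, then $u=0$ and $\gamma=\ln(1+\theta)$.
Otherwise $u>0$ and $\gamma<\ln(1+\theta)$.

\subsection{Phases and waits}

Let $\nu=\lfloor(1+\delta)\mu\rfloor$.
For $\ell\in\{\mu,\nu\}$, {\em cache $\ell$} has size $2^\ell$ and block size $B_\ell=2^{\lfloor(1-\theta)\ell\rfloor}$.
For large $n$ we have $B_\ell\ge\log n$ and $2^\ell\le n$.

Fix an execution and an optimal paging for both caches.
The {\em time} of an instruction is $B_\mu I_\mu+B_\nu I_\nu$, where $I_\ell$ counts the IO's of cache $\ell$ so far, including those needed for this instruction.
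Let $V$ be the time of the last instruction.
Every input cell is read, so $V\ge n$.
By~(a),
\begin{equation}\label{e-V}
\E\,V=O(n\log n/\mu).
\end{equation}

An {\em $\ell$-phase} consists of the instructions whose times lie in an interval $[i2^\ell,(i+1)2^\ell)$, for an integer $0\le i\le V/2^\ell$.
There are at most $2V/2^\ell$ such phases, and each $\nu$-phase is a union of $\mu$-phases.
Between the first and last instruction of an $\ell$-phase, cache $\ell$ makes fewer than $2^\ell/B_\ell$ IO's.
Hence the phase touches at most $2\cdot2^\ell/B_\ell=O(2^{\theta\ell})$ blocks of size $B_\ell$.

Trace an item back from its output cell to its input cell, always following the last write to the current cell.
This gives a sequence of copy instructions, the {\em moves} of the item.
Between two consecutive moves the item {\em waits} in one cell.
Different items cannot wait in the same cell simultaneously.
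If the times of the two moves differ by $\Delta$, the {\em size} of the wait is $\log\Delta$, with $\log0=-\infty$.
Let $A(x)$ be the number of waits, of all items, whose size exceeds $x$.

\begin{proposition}\label{p-waits}
Uniformly for $\mu\le x\le2\mu$, we have $\E\,A(x)\le(c+o(1))\,n\log n/x$.
\end{proposition}

\begin{proof}
Consider a third cache of size $R=\lfloor2^x/\mu\rfloor$, with a block size $B$ given by~(b) and with optimal paging.

First take the waits during which the cell stays in this cache.
At most $R$ of them are in progress at once, so their durations sum to at most $RV$.
At most $RV/2^x\le V/\mu$ of them have size above $x$.

During any other wait, the block of the cell is written back, because the first move modified it.
It is then loaded again for the second move.
One IO serves at most $B$ waits in this way, so there are at most $\frac12BQ(R,B)$ such waits.

Thus $\E\,A(x)\le cn\log n/\log R+\E\,V/\mu$.
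The claim follows from~(\ref{e-V}) and $\log R=(1-o(1))x$.
\end{proof}

\subsection{Encoding the input order}

A wait of size $a$ is {\em short} if $a\le\nu$, {\em medium} if $\nu<a\le(1+\theta)\mu$, and {\em long} otherwise.
An {\em admissible labeling} assigns $\mu$ or $\nu$ to every move, so that the first move of each item gets $\mu$ and the label of an item changes only across medium waits.
If a wait of size $a$ ends with a move labeled $\ell$, its {\em charge} is
\[
\begin{cases}
(a-\ell)^+&\text{if the wait is short or medium,}\\
\theta\ell&\text{if the wait is long.}
\end{cases}
\]
The next lemma is the core of the lower bound.

\begin{lemma}\label{l-code}
Choose an admissible labeling for every execution in any way, and let $\Phi$ be the sum of all charges.
Then $\E\,\Phi\ge(1-o(1))\,n\log n$.
\end{lemma}

\begin{proof}
We encode the input order by a prefix-free word of length $\Phi+O(V\log\mu+n\mu)$.
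The expected length of such a word is at least $\log n!$, so the lemma follows from~(\ref{e-V}) and $\mu=o(\log n)$.
The first bit tells whether $V>n^2$.
If so, we write the order explicitly in $O(V)$ bits.
Assume from now on that $V\le n^2$.

{\em The table.}
For both values of $\ell$ and each $\ell$-phase, we list the blocks of size $B_\ell$ that the phase touches.
Blocks meeting the input or the output array are named by their place in that array, and we record the alignment of the two arrays.
The other blocks are numbered in order of first appearance.
For each $\ell$ there are at most $4V/B_\ell$ entries of $O(\log n)$ bits.
As $B_\ell\ge\log n$, the table with its delimiters takes $O(V)$ bits.

{\em The paths.}
The {\em phase of a move} labeled $\ell$ is the $\ell$-phase that contains it.
We describe the items in the order of their input cells.
For each item the decoder follows the labels and the phases of its moves.

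Call a wait a {\em hop} if its two moves lie in different $\mu$-phases.
Any other wait is short and changes neither the label nor the phase, so we skip it.
The hops that end in a given $\mu$-phase occupy distinct cells when that phase begins, and the phase touches all these cells.
Hence at most $2\cdot2^\mu$ hops end in it, and there are at most $4V$ hops altogether.
Each hop gets a header of $O(1)$ bits, giving the new label $\ell$ and one of the following two formats.

\begin{itemize}
\item {\em A short or medium hop of size $a$.}
Let $\ell'$ be the old label.
We write the index of the new phase, relative to the $\ell$-phase in which the old phase begins.
This number is at most $1+(2^{\ell'}+2^a)/2^\ell$.
Either $\ell'=\ell$ or $a>\nu\ge\ell'$, so it is $O(2^{(a-\ell)^+})$.
A self-delimiting code for it has $(a-\ell)^++O(\log\mu)$ bits.

\item {\em A long hop.}
Here the label stays $\ell$ and the phase changes.
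The item waits in a block touched by both the old and the new phase.
We identify that block in the list of the old phase with $\theta\ell+O(1)$ bits.
Then we write in unary how many later $\ell$-phases, up to and including the new one, touch the block.
With the table, this determines the new phase.
\end{itemize}

The phase of the first move is given in the same unary way, counting the $\mu$-phases that touch the input block of the item.
After the last hop we write an end marker, the index of the output block in the list of the current phase, and the offset of the output cell in that block.
This takes $O(\mu)$ bits per item.
The decoder now knows the output cell of every input item, and so the input order.

It remains to count the unary digits.
Each of them belongs to an $\ell$-phase, a block touched by that phase, and an item that rests in this block when the phase begins.
For a given phase and block there are at most $B_\ell$ such items.
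So there are at most $4V$ digits for each $\ell$, and the length of the word is as claimed.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{t-lower}]
If all moves are labeled $\mu$, a wait of size $a$ has charge $\min((a-\mu)^+,\theta\mu)$.
The total charge is then
\[
\int_\mu^{(1+\theta)\mu}A(x)\,dx .
\]
We improve this labeling.
A {\em stretch} consists of a medium wait and all following waits of the same item before its next medium wait, if there is one.
The moves that end the waits of a stretch can all be relabeled $\nu$, independently of the other stretches, and the labeling stays admissible.
The charge of the medium wait drops by $\nu-\mu$, the charge of each long wait grows by $\theta(\nu-\mu)$, and the charges of short waits do not grow.

We relabel a stretch with $k$ long waits exactly when $k\theta<1$.
This saves at least $(\nu-\mu)(1-k\theta)^+$.
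For every integer $k\ge0$,
\[
(1-k\theta)^+\ge(1-r\theta)(r+1-k).
\]
Indeed, for $k>r$ the right side is not positive.
For $k\le r$ we have $1-k\theta=(1-r\theta)+(r-k)\theta$ and $\theta>1-r\theta$.

There are $A(\nu)-A((1+\theta)\mu)$ stretches, and together they contain at most $A((1+\theta)\mu)$ long waits.
Since $A(\nu)\ge A((1+\delta)\mu)$, the total saving is at least
\[
(\nu-\mu)(1-r\theta)\Bigl((r+1)A((1+\delta)\mu)-(r+2)A((1+\theta)\mu)\Bigr).
\]
Put $q(z)=\mu\,\E\,A(z\mu)/(n\log n)$.
This function is non-increasing, and $q(z)\le c/z+o(1)$ on $[1,2]$ by Proposition~\ref{p-waits}.
As $\nu-\mu=(\delta-o(1))\mu$, Lemma~\ref{l-code} gives
\[
1-o(1)\le\int_1^{1+\theta}q(z)\,dz-u\,q(1+\delta)+u\,\frac{r+2}{r+1}\,q(1+\theta).
\]
The part of the integral over $[1+\delta,1+\delta+u]$ is at most $u\,q(1+\delta)$, so the negative term cancels it.
We bound the remaining terms using $q(z)\le c/z+o(1)$ and let $n\to\infty$:
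\[
1\le c\Bigl(\ln(1+\theta)-\ln\frac{1+\delta+u}{1+\delta}+\frac u\lambda\Bigr)\le c\gamma .
\]
The last inequality is~(\ref{e-gamma}) combined with $\ln\frac{1+\delta+u}{1+\delta}\ge\frac u{1+\delta+u}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-main}]
Suppose that $c$ is attainable, and let $\mu=\lceil\sqrt{\log n}\rceil$.
For any $K$ and large $n$, the cache sizes in Theorem~\ref{t-lower} lie between $\log^Kn$ and $n^{1/K}$.
Condition~(a) holds because $\log_{M/B}n\le\frac1\theta\log_Mn$ on $\theta$-tall caches, and condition~(b) holds with $B=1$.
Hence $c(\theta)\ge1/\gamma\ge1/\ln(1+\theta)$, and the last inequality is strict unless $1/\theta$ is an integer.

For the upper bound, apply Theorem~\ref{t-upper} with $K\ge1/\varepsilon^2$.
When $M\le n^{1/K}$, its additive term is $O(\varepsilon\frac nB\log_Mn)$.
Since $\log_Mn\le\log_{M/B}n$ and $\varepsilon$ can be arbitrarily small, $c(\theta)\le1/(r\theta\ln(1+1/r))$.
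For $\theta=1/r$ the two bounds coincide.
\end{proof}

\end{document}
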